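\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Byzantine-Tolerant Task Offloading for Large-Scale Mobile Edge Computing: A Credit Index Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Index policies for mobile edge computing (MEC) let every user report its own priority, so faulty or malicious users can capture the servers. We study joint server and bandwidth allocation by a trusted base station when any number of the $N$ users are Byzantine. These users collude and see the current states of the honest users before they report. Each user holds a fixed long-run share of the resources, for instance its share in the Whittle relaxation. We propose a credit index policy under which every set of $h$ honest users loses only $O(\sqrt h)$ reward per time slot in total, in the long run, relative to its reward with no contention. The constant does not depend on $N$ or on the number of Byzantine users. If the shares exceed the mean demands by $\delta$, the loss is $O(\min\{\sqrt h,1/\delta\})$. These bounds hold for heterogeneous offloading users with bounded rewards, bounded deadlines and arrival probabilities bounded away from one, and for general restless arms under a mixing condition. Indexability is not needed. For $h\le N/2$ and small $\delta$, no protocol achieves a better order in the worst case. Finally, for divisible resources, concave rewards and exogenous uniformly ergodic tasks, we determine exactly the reward that can be guaranteed to a set of honest users in all populations. One protocol, of exponential complexity, approaches this value for all sets at once, and the worst attack is to clone honest users.
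\end{abstract}

\section{Introduction}

\subsection{Index Policies for Mobile Edge Computing}
In a large mobile edge computing (MEC) system, many devices compete for a smaller number of servers at a base station (BS). Their tasks arrive at different times and carry different workloads and deadlines. Xu \emph{et al.} \cite{xu} modeled this competition as a restless multi-armed bandit (RMAB) and proposed a policy based on the Whittle index (WI) \cite{whittle}. Every device computes one number from its private state, and the BS serves the devices with the largest numbers.

The appeal of this design is that a large system should behave like its Whittle relaxation, in which the capacity has to be respected only on average. The demands of independent users average out, so each user is served almost as if it were alone. For suitable policies and mixing arms, the total loss is now known to be $O(\sqrt N)$ per time slot with $N$ heterogeneous users \cite{zhang}.

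\subsection{Task Offloading with Byzantine Users}
This picture depends on truthful reports. With $M$ servers, $M$ users who always report a huge index shut out everyone else. Auditing each user separately does not repair the policy. Colluding users can each imitate an honest device perfectly and still synchronize their demands, which destroys the averaging (see Section~\ref{sec:examples}).

The discussion in \cite{xu} leaves two problems for future work. One is to allocate bandwidth together with the servers. The other is to tolerate Byzantine failures \cite{lamport}, and the route suggested there is to agree on which parts have failed and to shut them down. For Byzantine users, identification is impossible in general. If several of them replay the reports of an honest user, the BS cannot tell which is the original.

We show that identification is also unnecessary, and that no honest majority is required. The adversary can hurt any one honest user, but it cannot take away the benefit of averaging from a large set of them. The policy that achieves this is still an index policy. A user consults its relaxed policy to decide \emph{whether} to request service. The BS ranks the requests by a \emph{credit} that it maintains itself.

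\subsection{Contribution}
Throughout, the BS is trusted, the long-run shares of the users are fixed in advance, and the Byzantine users see the past and the present but not the future. Our results are the following.
\begin{itemize}
\item Under the credit index policy, every set of $h$ honest users has a total long-run loss of $O(\min\{\sqrt h,1/\delta\})$ per time slot, where $\delta\ge0$ is the headroom in the shares (Theorem~\ref{th:main}). In particular, only $O(1/\epsilon^2)$ honest users can lose $\epsilon$ each, however large the system is. The result covers the task model of \cite{xu}, extended by bandwidth allocation, when deadlines are bounded and arrival probabilities are bounded away from one. It also covers general heterogeneous arms with several resources under a mixing condition. The BS sorts the users once per resource and time slot.
\item No protocol improves this order in the worst case when $h\le N/2$ and $\delta\le1/28$, or when $\delta=0$, even with unlimited communication and computation (Theorem~\ref{th:lower}).
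\item For divisible resources, concave rewards and exogenous uniformly ergodic tasks, we characterize the largest reward that can be guaranteed to a set of honest users in all populations (Theorem~\ref{th:exact}). There is no tradeoff between different sets, and no attack is worse than cloning. The protocol in this result takes exponential time.
\end{itemize}

\subsection{Related Work}
Deadline scheduling was formulated as an RMAB in \cite{yu}, where the WI policy was proved asymptotically optimal in light traffic. For general arms, the results of \cite{weber,gast} require a global attractor, and \cite{hong23} replaced this requirement by a synchronization condition. Fully heterogeneous arms were treated in \cite{zhang,narasimha}. An $O(1/N)$ gap per arm was obtained in \cite{hong26} for identical arms with several constraints, under non-degeneracy and local stability. All these policies are given the true states. The closest result to Theorem~\ref{th:main} is the $O(\sqrt N)$ total gap of \cite{zhang}. We obtain that order with the number of honest users in place of $N$, for every set of honest users, and with all other arms adversarial. For general arms our hypotheses are somewhat stronger than those of \cite{zhang}: nonzero demands are bounded below, and mixing is measured relative to the mean demand.

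Guarantees against arbitrary behavior of other agents have been studied for allocation without money. Artificial currencies secure a constant fraction of an agent's ideal utility \cite{gorokh,banerjee,lin25}, and queued demands were treated in \cite{lin26}. Our share-based benchmark is taken from this literature. The guaranteed utility mechanisms of \cite{csoka24,csoka25} protect each agent against collusion in general Markovian environments. These guarantees concern single agents, whereas ours concern sums over sets. However, in \cite{lin25,csoka25} the opponents do not see the current state of the protected agent. Once they do, a single agent can suffer a constant loss in arbitrarily large systems, by Theorem~\ref{th:lower} with $h=1$. Byzantine agents have also been considered in static resource allocation with a compromised minority \cite{turan} and in cooperative bandit learning \cite{vial}. We know of no earlier asymptotic optimality result for restless bandits against Byzantine arms that observe the honest states.

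Several of our tools have well-known origins. Charging users only in congested slots follows \cite{gibbens}. The credit update and its logarithmic analysis are those of the Prod algorithm \cite{cesa}. The shadow workload is a form of the virtual process in \cite{hong23}, and random backoff comes from multiple access \cite{metcalfe}. Indistinguishable copies are the usual obstruction to learning from mostly corrupted data \cite{charikar}. Theorem~\ref{th:exact} was suggested by replica economies and fuzzy coalitions \cite{debreu,aubin}, and its protocol averages specialists in the manner of \cite{freund}.

\subsection{Organization}
Sections~\ref{sec:model} and~\ref{sec:rmab} give the system model and its RMAB formulation. Section~\ref{sec:policy} presents the policy and its guarantee. Section~\ref{sec:limits} contains the lower bound and the exact characterization. Examples and limitations appear in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. The main proofs are in the appendices.

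\textit{Notation}: We write $x^+=\max(x,0)$ and set $1/0=\infty$. For a Markov kernel $G$ and a function $f$, $G^nf(z)$ is the expected value of $f$ after $n$ steps from $z$. Vector inequalities are componentwise. Table~\ref{tab:symbols} collects the main symbols.

\begin{table}[t]
\centering
\caption{Main Symbols}
\label{tab:symbols}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$N$, $K$, $M_k$ & number of users, number of resources, capacity of resource $k$\\ \hline
$H$, $h$ & a set of honest users and its size\\ \hline
$R_i$, $\alpha_{i,k}$ & mean reward and mean demand of user $i$ with no contention\\ \hline
$a_{i,k}$, $\delta$ & share of user $i$ in resource $k$, and headroom\\ \hline
$d_{i,k,t}$, $x_{i,k,t}$ & amounts requested and reserved in time slot $t$\\ \hline
$w_{i,k,t}$, $\lambda_{k,t}$, $\eta$ & credit, price and step size\\ \hline
$B$, $L$ & mixing constants of the request rules\\ \hline
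\end{tabular}
\end{table}

\section{System Model}
\label{sec:model}

\subsection{Task and Resource Model}
We use the task model of \cite{xu} and add a choice of bandwidth. Time slots are indexed by $t=0,1,\dots$. User $i$ is either idle or holds one task, with $\tau$ slots left and $b$ unfinished subtasks. The task leaves at the end of the slot in which $\tau=1$. After such a slot, or after an idle one, a new task arrives with probability $Q_i$. Its duration, workload and channel gain are drawn afresh from a user-specific law with finite support.

In each slot a user either computes locally or offloads. Offloading occupies one server and a bandwidth chosen from a finite set, normalized to lie in $[d_{\min},1]$ with $d_{\min}>0$. The number of subtasks processed and the energy saved may depend on the user, the channel and the bandwidth. The reward is the energy saved, less a penalty for subtasks left at the deadline. We rescale all rewards to $[0,1]$ by a common affine map. Their particular form plays no further role.

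\subsection{Byzantine Model}
A \emph{protocol} consists of a program for the BS and one for each user. It must respect the capacities whatever messages are sent. The state of a user is private, and the BS learns about it only from messages.

A fixed set $H$ of users is \emph{honest} and runs the prescribed programs. The protocol knows neither $H$ nor its size. All other users are controlled by one adversary, who knows the protocol and all models. Before choosing its messages in slot $t$, the adversary sees the entire past together with the current states, random choices and messages of the honest users. It does not see future randomness. It cannot forge or block the messages of others, and it cannot use resources that it was not granted.

The adversary may let some of its users behave honestly. A guarantee for all $H$ therefore applies to every fixed subset of the honest users.

\section{Restless Multi-armed Bandit Formulation}
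\label{sec:rmab}

\subsubsection{Arms}
Arm $i$ is a finite Markov decision process with reward $r_i(s,u)\in[0,1]$. There are $K$ resources with capacities $M_1,\dots,M_K$. Action $u$ in state $s$ consumes
\[
d_{i,k}(s,u)\in\{0\}\cup[d_{\min},1]
\]
units of resource $k$. A passive action that consumes nothing is always available. In every slot the total consumption of resource $k$ must be at most $M_k$. The honest arms move independently given their actions, and their initial states are arbitrary. An \emph{offloading arm} is an arm of the kind described in Section~\ref{sec:model}. It has $K=2$, or $K=1$ if the bandwidth is allocated in advance.

\subsubsection{Shares and Target Policies}
User $i$ holds a share $a_{i,k}\in[0,1]$ of resource $k$, and $\sum_i a_{i,k}\le M_k$. An honest user has a stationary randomized \emph{target policy} $\pi_i$. If it could always follow $\pi_i$, it would have long-run mean reward $R_i$ and mean consumption $\alpha_{i,k}$. We require
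\begin{equation}
\alpha_{i,k}\le a_{i,k}-\delta\qquad\text{for all } i\in H \text{ and all } k,
\label{eq:headroom}
\end{equation}
where $\delta\in[0,1]$ is called the \emph{headroom}. Each honest arm satisfies one of the following conditions, with constants common to all users.
\begin{itemize}
\item[(A1)] It is an offloading arm whose tasks last at most $\bar\tau$ slots, and $Q_i\le\bar Q<1$. The target policy is arbitrary.
\item[(A2)] There are $C_0\ge1$ and $\rho\in(0,1)$ such that the kernel $P_i$ of its state--action chain under $\pi_i$ satisfies, from every starting pair and for all $n\ge0$ and $k$,
\[
|P_i^nr_i-R_i|\le C_0\rho^n,\qquad |P_i^nd_{i,k}-\alpha_{i,k}|\le C_0\,\alpha_{i,k}\,\rho^n .
\]
\end{itemize}
Condition (A2) holds, for example, if the chains mix at a common geometric rate and the $\alpha_{i,k}$ are bounded away from zero.

\subsubsection{Whittle Relaxation}
The relaxation maximizes $\sum_iR_i$ over stationary state--action frequencies, subject to $\sum_i\alpha_{i,k}\le M_k$ for all $k$. Its value $R_{\rm Relax}$ is at least the optimal long-run reward $R_{\rm Opt}$ of a controller that observes all states \cite[Lemma~1]{zhang}. For offloading arms under (A1), every stationary policy has a single recurrent class, so the relaxation is attained by stationary policies. The main choice that we have in mind takes these as the targets and sets $a_{i,k}=\alpha_{i,k}$. For indexable arms with one resource, such a target offloads when the WI exceeds a fixed threshold, with randomization at ties.

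\subsubsection{Objective}
Let $r_{i,t}$ be the reward that user $i$ actually receives in slot $t$. The loss of $H$ over $T$ slots is
\begin{equation}
\mathrm{Loss}_T(H)=\sum_{i\in H}R_i-\bar R_T(H),\qquad
\bar R_T(H)=\frac1T\sum_{t=0}^{T-1}\sum_{i\in H}\E\, r_{i,t}.
\end{equation}
We want one protocol that keeps this loss small for every $H$ and every adversary. The benchmark does not award the shares of the Byzantine users to $H$, since those users may behave honestly and consume them.

\section{Credit Index Based Task Offloading Policy}
\label{sec:policy}

\subsection{Requests by the Users}
In each slot an honest user requests the resources needed for one action. If the request is granted, it takes that action. If the request is denied, it takes the passive action. A zero request is always granted.

A denial changes the state of the user and may cause further requests, which the adversary could exploit. We therefore design the requests so that a denial never raises expected future demand.

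Formally, a \emph{request rule} has an internal state $z$ that includes the state of the arm. The state $z$ determines the request $d(z)=(d_1(z),\dots,d_K(z))$ and the reward $g(z)$ earned if it is granted. The next state is drawn from a kernel $G$ after a grant and from a kernel $D$ after a denial.

\begin{definition}[Regular request rule]
Let $B\ge1$, $L\ge2$ and $\theta=1-1/L$. A request rule of user $i$ is $(B,L)$-regular if, for all $n\ge0$ and all $k$,
\begin{align}
&|G^ng(z)-R_i|\le B\theta^n,\quad |G^nd_k(z)-\alpha_{i,k}|\le B\theta^n &&\text{for all } z,\label{eq:mix}\\
&DG^nd_k(z)\le G^{n+1}d_k(z) &&\text{whenever } d(z)\ne0.\label{eq:mono}
\end{align}
\end{definition}

We use two rules.
\begin{itemize}
\item \emph{Shadow rule, under (A1).} The user keeps a shadow copy of its workload. It applies $\pi_i$ to the shadow state, requests the resulting action, and updates the shadow as if the request had been granted. The shadow is reset to the true state whenever a task arrives or the user is idle.
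\item \emph{Backoff rule, under (A2).} Let $q=(1-\rho)/(4C_0)$, and let $n_0$ be the least positive integer with $C_0\rho^{n_0}\le1/2$. The user follows $\pi_i$ until it is denied. It then stays passive and requests nothing for the next $n_0$ slots. At the start of each later slot it tosses a fresh coin, and with probability $q$ it resumes $\pi_i$.
\end{itemize}

\begin{proposition}
\label{prop:regular}
Under (A1) the shadow rule is $(B,L)$-regular, with $B$ and $L$ depending only on $\bar\tau$ and $\bar Q$. Under (A2) the backoff rule is $(B,L)$-regular, with $B$ and $L$ depending only on $C_0$ and $\rho$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

Regularity is preserved when $B$ or $L$ is increased, so we use one pair for all honest users.

\subsection{Credit Index at the BS}
For each resource, the BS keeps one credit per user and reserves capacity in decreasing order of credit. If capacity runs out, the credit of the marginal user becomes the price. Users pay this price for what is reserved for them. They are also paid for their shares, at the same price but capped at their own credit. Algorithm~\ref{alg:credit} gives the details. It costs $O(KN\log N)$ operations per slot. The BS uses no model of the arms beyond the constant $L$ that sets the step size. When only servers are allocated, each request is one bit.

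\begin{algorithm}[t]
\caption{Credit index policy with step size $\eta$}
\label{alg:credit}
\begin{algorithmic}[1]
\STATE Set $w_{i,k,0}=1$ for all $i$ and $k$.
\FOR{$t=0,1,\dots$}
\STATE Collect the requests $d_{i,k,t}\in[0,1]$. Treat a missing or invalid request as zero.
\FOR{$k=1,\dots,K$}
\IF{$\sum_id_{i,k,t}\le M_k$}
\STATE Set $\lambda_{k,t}=0$ and $x_{i,k,t}=d_{i,k,t}$ for all $i$.
\ELSE
\STATE List the users by decreasing $w_{i,k,t}$, breaking ties by label. Let $j$ be the first user at which the running total of requests exceeds $M_k$. Set $\lambda_{k,t}=w_{j,k,t}$.
\STATE Set $x_{i,k,t}=d_{i,k,t}$ for the users before $j$ and $x_{i,k,t}=0$ for those after $j$. Let $x_{j,k,t}$ be the remaining capacity.
\ENDIF
\STATE Set $w_{i,k,t+1}=w_{i,k,t}+\eta\min\{w_{i,k,t},\lambda_{k,t}\}\,(a_{i,k}-x_{i,k,t})$ for all $i$.
\ENDFOR
\STATE Grant the request of user $i$ if $x_{i,k,t}=d_{i,k,t}$ for every $k$. Otherwise deny it.
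\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantee}

\begin{theorem}
\label{th:main}
Run Algorithm~\ref{alg:credit} with $\eta=\mu/(4L)$, where $\mu\in(0,1]$. Let $H$ be any set of $h\ge1$ honest users that satisfy \eqref{eq:headroom} and use $(B,L)$-regular request rules. Put $C=200K(BL)^3/d_{\min}$. For every adversary and every $T\ge1$,
\begin{equation}
\mathrm{Loss}_T(H)\le C\left(\sqrt h+\mu h+\frac{h\ln(eN/h)}{\mu T}\right).
\label{eq:general}
\end{equation}
If $\mu\le1/\sqrt N$, then also
\begin{equation}
\mathrm{Loss}_T(H)\le C\left(\min\Big\{\sqrt h,\frac1\delta\Big\}+\frac{h\ln(eN/h)}{\mu T}\right).
\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Three observations explain the bound.
\begin{itemize}
\item The total credit never increases. It follows that the unserved demand of a user is controlled by its demand in excess of its share, weighted by the capped price $\min\{1,\lambda/w_i\}$.
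\item The adversary can move the price $\lambda$, but the capped price is always a nonincreasing function of the credit. In effect, the adversary can only select an initial segment of the honest users, listed by increasing credit.
\item Credits change more slowly than demands mix. Along this list the honest excess demands therefore behave like the steps of a random walk with drift at most $-\delta$. The maximum of such a walk is of order at most $\min\{\sqrt h,1/\delta\}$.
\end{itemize}

\begin{corollary}
\label{cor:main}
Under the hypotheses of Theorem~\ref{th:main}, the following hold.
\begin{enumerate}
\item Let $\mu=1/\sqrt N$, $\epsilon>0$ and $T\ge2C\sqrt N\ln(eN)/\epsilon$. For every adversary, at most $4C^2/\epsilon^2$ honest users have $\mathrm{Loss}_T(\{i\})\ge\epsilon$.
\item Let $\mu=1/\sqrt N$. If all users are honest and their targets attain $R_{\rm Relax}$, the long-run reward is at least $R_{\rm Opt}-C\sqrt N$.
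\item Let $\beta\in(0,1)$ and $\mu=\sqrt{1-\beta}$. For every adversary,
\[
(1-\beta)\sum_{t\ge0}\beta^t\sum_{i\in H}\E\,r_{i,t}\ \ge\ \sum_{i\in H}R_i-C\Big(\sqrt h+2h\sqrt{1-\beta}\,\ln(eN/h)\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Losses are expectations, so for a given adversary the users in 1) form a fixed set. If it has $n\ge1$ members, \eqref{eq:main} gives $n\epsilon\le C\sqrt n+n\epsilon/2$. Statement 2) is the case $h=N$ of \eqref{eq:main}. For 3), the left side equals $(1-\beta)^2\sum_{T\ge1}\beta^{T-1}T\bar R_T(H)$, and we apply \eqref{eq:general} to each term.
\end{proof}

\section{Limits of Byzantine Tolerance}
\label{sec:limits}

\subsection{A Matching Lower Bound}
Consider the following \emph{one-slot system}. In every slot each user independently receives, with probability $1/2$, a task that is lost unless it is offloaded in that slot. The reward is $0$ if a task is lost and $1$ otherwise. There are $M=(1/2+\delta)N$ servers, where $M$ is an integer, and the shares are equal. The target policy offloads every task, so $R_i=1$ and the headroom is $\delta$. Condition (A1) holds, and $\mathrm{Loss}_T(H)$ is the expected number of tasks that $H$ loses per slot.

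\begin{theorem}
\label{th:lower}
In the one-slot system, suppose that $1\le h\le N/2$ and $0\le\delta\le1/28$, or that $1\le h\le N$ and $\delta=0$. For every protocol there are a set $H$ of $h$ honest users and an adversary such that
\[
\limsup_{T\to\infty}\mathrm{Loss}_T(H)\ge\frac1{2240}\min\Big\{\sqrt h,\frac1\delta\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For comparison, suppose that all users are honest and that excess tasks are dropped at random. With $\delta=0$, a set of $h$ users then loses $O(h/\sqrt N)$ tasks per slot. With $\delta>0$, the whole system loses at most $Ne^{-2\delta^2N}$. Theorems~\ref{th:main} and~\ref{th:lower} thus identify the order of the loss when Byzantine users are present, and it can be much larger than without them.

\subsection{The Exact Value for Divisible Resources}
When servers can be time-shared and bandwidth is continuous, we can determine the best guarantee exactly. In this subsection the BS gives user $i$ any vector $x_{i,t}\in[0,1]^K$, subject to $\sum_ix_{i,t}\le\sum_ia_i$, where $a_i\in[0,1]^K$ is the vector of its shares. We replace (A1) and (A2) by the following condition.
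\begin{itemize}
\item[(A3)] The tasks and channels of user $i$ are described by a stationary Markov chain $\xi_{i,t}$ on a standard Borel space, which the allocations do not affect. Its $n$-step law converges in total variation to the stationary law, uniformly in the starting state. The chains of honest users are independent. The reward in slot $t$ is a measurable function $r_i(\xi_{i,t};x_{i,t-m},\dots,x_{i,t})\in[0,1]$ that is jointly concave in the allocations. Here $m$ is fixed and $x_{i,t}=0$ for $t<0$.
\end{itemize}
For example, $\xi_{i,t}$ may record the original parameters and the age of the current task. If the work done in a slot is concave in the allocation, then a convex nondecreasing penalty on unfinished work gives a concave reward.

Let $H$ be a finite set of users and let $\nu=(\nu_i)_{i\in H}$ be positive integers. A \emph{$\nu$-rule} chooses $y_{i,t}\in[0,1]^K$ for $i\in H$, possibly at random, from the states of these users up to slot $t$. On every sequence of states it must satisfy
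\begin{equation}
\sum_{i\in H}\nu_iy_{i,t}\le\sum_{i\in H}\nu_ia_i\qquad\text{for all } t.
\label{eq:clone}
\end{equation}
This is the capacity constraint of a system with $\nu_i$ identical copies of user $i$. Let $V_T(H,\nu)$ be the supremum, over $\nu$-rules, of the expected \emph{unweighted} total reward of $H$ in $T$ slots. Define
\begin{equation}
V(H)=\inf_\nu V(H,\nu),\qquad V(H,\nu)=\lim_{T\to\infty}\frac{V_T(H,\nu)}T .
\end{equation}
Appendix~\ref{app:exact} shows that the limit exists. The value $V(H)$ depends only on the models and shares of the users in $H$.

\begin{theorem}
\label{th:exact}
Assume (A3), and let $\epsilon>0$.
\begin{enumerate}
\item For every finite population with known models, there is one protocol such that, for every honest set $H$ and every adversary,
\[
\liminf_{T\to\infty}\bar R_T(H)\ge V(H)-\epsilon .
\]
\item For every finite set $H$ of users, there is a population made of copies of them with the following property. For every protocol, there are an honest set $H'$, consisting of one copy of each user of $H$, and an adversary such that
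\[
\liminf_{T\to\infty}\bar R_T(H')\le V(H)+\epsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Thus $V$ is the pointwise largest guarantee that depends only on the honest users and can be approached in every population. The adversary in part 2) merely runs the honest program on the states of honest users. The protocol in part 1) keeps one weight for every subset of users, so it serves as a benchmark for efficient policies.

\section{Examples and Discussion}
\label{sec:examples}

\subsection{Individual Audits Do Not Protect the WI Policy}
Take the one-slot system with $\delta=0$, and let half of the users be Byzantine. They all report one common sequence of fair coin tosses as their arrivals. The reports of each of them have exactly the honest law. All pending tasks have the same WI, and we break ties at random.

Suppose that the common coin shows a task and that the honest users hold $X$ tasks. On average they then lose $X^2/(N/2+X)$ of them. Since $\E X=N/4$, Jensen's inequality shows that they lose at least $N/24$ tasks per slot overall, which is one sixth of their tasks. Under the credit index policy with $\mu=1/\sqrt N$, the long-run fraction is $O(1/\sqrt N)$.

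\subsection{Unequal Cloning Can Be the Worst Attack}
Let $K=1$ and $m=0$. Take two users with shares $1/2$ and rewards $\xi_{i,t}x_{i,t}$, where the $\xi_{i,t}$ are independent and uniform on $[0,1]$. Put $c=\nu_2/\nu_1$, and assume $c\le1$ by symmetry. The best $\nu$-rule chooses $y=((1-c)/2,\,1)$ if $\xi_2>c\xi_1$, and $y=((1+c)/2,\,0)$ otherwise. Integration gives
\[
V(H,\nu)=\frac34-\frac c4+\frac{c^2}6 .
\]
The minimum is $V(H)=21/32$, attained with four copies of one user and three of the other. A private server would give the pair $2/3$, and the relaxation gives $3/4$. Hence honest users cannot always be guaranteed the reward of a private pool, even when they are identical.

\subsection{Discussion}
Our results concern Byzantine users. They do not cover a faulty BS, faulty servers or jamming. The shares and the set of identities are inputs, and we do not elicit the models from which optimal shares would be computed. We also make no equilibrium claim, since a deviating user may profit from spare capacity. The constant $C$ has not been optimized, and our bound on $L$ under (A1) is exponential in $\bar\tau$.

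For bandwidth allocation, Theorem~\ref{th:main} gives a near-optimal policy without deciding the indexability question raised in \cite{xu}. We leave open whether $V(H)$ can be approached with a number of weights polynomial in $N$, and what the exact value is for indivisible servers and tasks that last several slots.

\section{Conclusions}
\label{sec:conclusion}
We studied task offloading when a trusted BS faces any number of colluding users who see the current states of the others. With fixed shares and under (A1) or (A2), a credit index policy limits the long-run loss of every set of $h$ honest users to $O(\min\{\sqrt h,1/\delta\})$ per time slot. A cloning attack shows that this order is optimal in the worst case for $h\le N/2$ and small $\delta$. Under (A3), cloning also determines the exact guarantee. In both settings the honest users are protected without the Byzantine users being identified.

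\appendices

\section{Proof of Proposition~\ref{prop:regular}}
\label{app:regular}
We drop the user index.

\emph{Shadow rule.} Let $z=(s,\tilde s,u)$, where $s$ is the true state, $\tilde s$ is the shadow state and $u$ is drawn from $\pi(\cdot\mid\tilde s)$. The request depends only on $u$, and $g(z)=r(s,u)$. Arrivals and deadlines do not depend on the actions. Hence $(\tilde s,u)$ is a Markov chain with the same kernel under $G$ and under $D$, and \eqref{eq:mono} holds with equality.

Let $\kappa=\min\{1/2,(1-\bar Q)^{\bar\tau}\}$. From any state, the user is idle $\bar\tau$ slots later with probability at least $\kappa$. Given that the user is idle, $z$ has a fixed law. By Doeblin's coupling argument, $G$ has a unique stationary law, and the total variation distance from it after $n$ steps is at most
\[
(1-\kappa)^{\lfloor n/\bar\tau\rfloor}\le2(1-\kappa)^{n/\bar\tau}\le2(1-\kappa/\bar\tau)^n .
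\]
Under $G$ we have $s=\tilde s$ from the first idle slot onward, so the stationary means of $g$ and $d_k$ are $R$ and $\alpha_k$. This proves \eqref{eq:mix} with $B=2$ and $L=\bar\tau/\kappa$.

\emph{Backoff rule.} Put $L=1/q\ge4$, so that $\theta=1-q$. An awake state is a state--action pair, and on these states $G$ acts as $P$. A sleeping state consists of the state of the arm and a counter $j\in\{1,\dots,n_0\}$. The counter decreases to $1$. From counter $1$, the next state is awake with probability $q$ and otherwise again has counter $1$. The kernel $D$ leads to a sleeping state with counter $n_0$.

Start from a sleeping state with counter $j$, and let $J$ be the number of steps until the user is awake. Then $\Pr(J=j+l)=q\theta^l$ for $l\ge0$. Note that $\theta-\rho\ge3(1-\rho)/4=3C_0q$. For $n=j+v$ with $v\ge0$, we get
\begin{equation}
\Pr(J>n)=\theta^{v+1},\qquad
C_0\,\E[\rho^{\,n-J};J\le n]=C_0q\,\frac{\theta^{v+1}-\rho^{v+1}}{\theta-\rho}\le\frac{\theta^{v+1}}3 .
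\label{eq:wake}
\end{equation}
Apply (A2) at time $J$. By \eqref{eq:wake}, both differences in \eqref{eq:mix} are at most $\frac43\theta^{v+1}\le2\theta^{n-n_0}$. For $n<j$ they are at most $1\le\theta^{n-n_0}$. From an awake state they are at most $C_0\theta^n$. Thus \eqref{eq:mix} holds with $B=\max\{C_0,2\theta^{-n_0}\}$.

It remains to check \eqref{eq:mono}. A state $z$ with $d(z)\ne0$ is awake. If $n<n_0$, then $DG^nd_k(z)=0$. If $n=n_0+v$ with $v\ge0$, then (A2) and \eqref{eq:wake} give
\[
DG^nd_k(z)\le\alpha_k\Big(1-\theta^{v+1}+\tfrac13\theta^{v+1}\Big)=\alpha_k\Big(1-\tfrac23\theta^{v+1}\Big).
\]
On the other hand, by the choice of $n_0$,
\[
G^{n+1}d_k(z)\ge\alpha_k\big(1-C_0\rho^{n_0}\rho^{v+1}\big)\ge\alpha_k\Big(1-\tfrac12\theta^{v+1}\Big).
\]
This proves \eqref{eq:mono}. \hfill$\square$

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}
Let $\F_t$ contain everything that has happened up to and including the decision of the BS in slot $t$. The credits at the start of slot $t+1$ are $\F_t$-measurable. Given $\F_t$, the states $z_{i,t+1}$ for $i\in H$ are independent. The law of $z_{i,t+1}$ is $G_i(z_{i,t},\cdot)$ after a grant and $D_i(z_{i,t},\cdot)$ after a denial. This is the only restriction on the adversary that the proof uses.

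We first fix one resource and drop its index. Define the capped price
\[
p_{i,t}=\min\{1,\lambda_t/w_{i,t}\}.
\]
The credit update becomes
\begin{equation}
w_{i,t+1}=w_{i,t}\big(1+\eta p_{i,t}(a_i-x_{i,t})\big).
\label{eq:update}
\end{equation}
Since $\eta\le1/8$, the credits stay positive, and in one slot each changes by a factor in $[e^{-2\eta},e^{2\eta}]$.

\begin{lemma}
\label{lem:path}
For every sequence of requests,
\[
\sum_{t<T}\sum_{i\in H}(d_{i,t}-x_{i,t})\le\sum_{t<T}\sum_{i\in H}p_{i,t}(d_{i,t}-a_i+\eta)+\frac h\eta\ln\frac Nh .
\]
\end{lemma}
\begin{proof}
If $\lambda_t=0$, no credit changes. If $\lambda_t>0$, then $\sum_ix_{i,t}=M$, and $x_{i,t}>0$ implies $w_{i,t}\ge\lambda_t$. Therefore
\[
\sum_{i=1}^N\min\{w_{i,t},\lambda_t\}(a_i-x_{i,t})\le\lambda_t\sum_{i=1}^Na_i-\lambda_tM\le0 .
\]
So the total credit is at most $N$ at all times. By concavity, $\sum_{i\in H}\ln w_{i,T}\le h\ln(N/h)$. Apply $\ln(1+y)\ge y-y^2$, which is valid for $|y|\le1/2$, to \eqref{eq:update}. As $p_{i,t}^2(a_i-x_{i,t})^2\le p_{i,t}$, we obtain
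\begin{equation}
\sum_{t<T}\sum_{i\in H}p_{i,t}(a_i-x_{i,t}-\eta)\le\frac h\eta\ln\frac Nh .
\label{eq:prod}
\end{equation}
If $x_{i,t}<d_{i,t}$, then $w_{i,t}\le\lambda_t$ and so $p_{i,t}=1$. Hence in all cases
\[
d_{i,t}-x_{i,t}=p_{i,t}(d_{i,t}-a_i+\eta)+p_{i,t}(a_i-x_{i,t}-\eta).
\]
Sum this identity and use \eqref{eq:prod}.
\end{proof}

\begin{lemma}
\label{lem:noise}
For every $\varepsilon>0$ and every $t\ge0$,
\[
\E\sum_{i\in H}p_{i,t}(d_{i,t}-\alpha_i)\le hB\theta^t+\frac{BL}{4\varepsilon}+\big(16BL^2\eta+4BL\varepsilon\big)\,\E\sum_{i\in H}p_{i,t}.
\]
\end{lemma}
\begin{proof}
\emph{1) Decomposing the demand.} Let $f_{i,n}=G_i^nd_i$. For $1\le s\le t$, set
\[
\Delta_{i,s}=f_{i,t-s}(z_{i,s})-\E\big[f_{i,t-s}(z_{i,s})\mid\F_{s-1}\big].
\]
After a grant in slot $s-1$, the conditional expectation equals $f_{i,t-s+1}(z_{i,s-1})$. After a denial it is at most this value, by \eqref{eq:mono}. Telescoping from $d_{i,t}=f_{i,0}(z_{i,t})$ and using \eqref{eq:mix} gives, on every sample path,
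\begin{equation}
d_{i,t}-\alpha_i\le B\theta^t+\sum_{s=1}^t\Delta_{i,s}.
\label{eq:decomp}
\end{equation}
Now fix $s$, and write $n=t-s$ and $b_n=2B\theta^n$. Given $\F_{s-1}$, the variables $\Delta_{i,s}$ for $i\in H$ are independent and have mean zero. By \eqref{eq:mix}, each lies in an interval of length $b_n$. In particular, $|\Delta_{i,s}|\le b_n$.

\emph{2) Freezing the credits.} Let $\tilde p_i=\min\{1,\lambda_t/w_{i,s}\}$. This uses the price of slot $t$ and the credit of slot $s$. We have $e^{-2\eta n}p_{i,t}\le\tilde p_i\le e^{2\eta n}p_{i,t}$, and hence $|p_{i,t}-\tilde p_i|\le2\eta ne^{2\eta n}p_{i,t}$. It follows that
\begin{equation}
p_{i,t}\Delta_{i,s}\le\tilde p_i(\Delta_{i,s}-\varepsilon b_n)+b_ne^{2\eta n}(\varepsilon+2\eta n)\,p_{i,t}.
\label{eq:freeze}
\end{equation}

\emph{3) Removing the price.} List $H$ as $i_1,\dots,i_h$ by nondecreasing $w_{i,s}$, breaking ties by label. This list is $\F_{s-1}$-measurable. Put
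\[
Y_0=0,\qquad Y_j=\sum_{l=1}^j(\Delta_{i_l,s}-\varepsilon b_n).
\]
Whatever the value of $\lambda_t$, we have $1\ge\tilde p_{i_1}\ge\dots\ge\tilde p_{i_h}\ge0$. With the convention $\tilde p_{i_{h+1}}=0$, summation by parts gives
\[
\sum_{i\in H}\tilde p_i(\Delta_{i,s}-\varepsilon b_n)=\sum_{j=1}^h(\tilde p_{i_j}-\tilde p_{i_{j+1}})Y_j\le\max_{0\le j\le h}Y_j .
\]
The right side no longer involves $\lambda_t$. Let $\zeta=8\varepsilon/b_n$. By Hoeffding's lemma,
\[
\E\big[e^{\zeta(\Delta_{i,s}-\varepsilon b_n)}\mid\F_{s-1}\big]\le e^{\zeta^2b_n^2/8-\zeta\varepsilon b_n}=1 .
\]
Given $\F_{s-1}$, the sequence $e^{\zeta Y_j}$ is therefore a nonnegative supermartingale that starts at $1$. The maximal inequality gives $\Pr(\max_jY_j\ge y)\le e^{-\zeta y}$ for $y\ge0$. Thus
\begin{equation}
\E\sum_{i\in H}\tilde p_i(\Delta_{i,s}-\varepsilon b_n)\le\frac{b_n}{8\varepsilon}.
\label{eq:walk}
\end{equation}

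\emph{4) Summing over $s$.} We have $\sum_nb_n\le2BL$. Since $\eta\le1/(4L)$ and $\theta\le e^{-1/L}$, we also have $b_ne^{2\eta n}\le2B\theta^{n/2}$. From $1-\sqrt\theta\ge1/(2L)$ we get $\sum_n\theta^{n/2}\le2L$ and $\sum_nn\theta^{n/2}\le4L^2$. Hence
\[
\sum_{n\ge0}b_ne^{2\eta n}(\varepsilon+2\eta n)\le4BL\varepsilon+16BL^2\eta .
\]
Multiply \eqref{eq:decomp} by $p_{i,t}\in[0,1]$, sum over $H$, and apply \eqref{eq:freeze} and \eqref{eq:walk} for each $s$.
\end{proof}

\emph{Unserved demand.} Let $A=T^{-1}\E\sum_{t<T}\sum_{i\in H}(d_{i,t}-x_{i,t})$. We combine the two lemmas with \eqref{eq:headroom}, using $\eta\le BL^2\eta$ and $0\le\sum_{i\in H}p_{i,t}\le h$. For every $\varepsilon>0$,
\begin{equation}
A\le\frac{BL}{4\varepsilon}+h\big(17BL^2\eta+4BL\varepsilon-\delta\big)^++\frac hT\Big(BL+\frac1\eta\ln\frac Nh\Big).
\label{eq:short}
\end{equation}
Put $\Gamma=h\ln(eN/h)/(\mu T)$. The last term of \eqref{eq:short} is at most $4BL\Gamma$. Also $17BL^2\eta=\frac{17}4BL\mu$. With $\varepsilon=1/(4\sqrt h)$, the first two terms sum to at most
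\begin{equation}
2BL\sqrt h+\tfrac{17}4BL\mu h.
\label{eq:root}
\end{equation}

Suppose now that $\mu\le1/\sqrt N$, so that $\mu\le1/\sqrt h$. Then \eqref{eq:root} is at most $7BL\sqrt h$. If $\delta<9BL/\sqrt h$, this is at most $63(BL)^2/\delta$. If $\delta\ge9BL/\sqrt h$, then $17BL^2\eta\le\delta/2$. In this case the choice $\varepsilon=\delta/(8BL)$ makes the second term of \eqref{eq:short} vanish, and the first term equals $2(BL)^2/\delta$.

Let $\Phi=\sqrt h+\mu h$ for the proof of \eqref{eq:general}, and $\Phi=\min\{\sqrt h,1/\delta\}$ for the proof of \eqref{eq:main}. In both cases $\Phi\ge1$, and we have shown that
\begin{equation}
A\le63(BL)^2(\Phi+\Gamma).
\label{eq:A}
\end{equation}

\emph{Denials.} Let $\ell_{i,t}$ be the indicator that user $i$ is denied in slot $t$. A denied user has $x_{i,k,t}<d_{i,k,t}$ for some $k$. For each resource, at most one user has $0<x_{i,k,t}<d_{i,k,t}$. Every other honest user that is short of this resource has $d_{i,k,t}-x_{i,k,t}\ge d_{\min}$. Applying \eqref{eq:A} to each resource gives
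\begin{equation}
\frac1T\,\E\sum_{t<T}\sum_{i\in H}\ell_{i,t}\le K\Big(1+\frac{63(BL)^2(\Phi+\Gamma)}{d_{\min}}\Big)\le\frac{64K(BL)^2}{d_{\min}}(\Phi+\Gamma).
\label{eq:denials}
\end{equation}

\emph{Rewards.} For $i\in H$, let $\psi_i=\sum_{n\ge0}(G_i^ng_i-R_i)$. By \eqref{eq:mix}, $|\psi_i|\le BL$ and $g_i-R_i=\psi_i-G_i\psi_i$. We have
\[
r_{i,t}\ge g_i(z_{i,t})-\ell_{i,t},\qquad
G_i\psi_i(z_{i,t})\le\E[\psi_i(z_{i,t+1})\mid\F_t]+2BL\,\ell_{i,t}.
\]
Taking expectations and telescoping yields
\[
\sum_{t<T}(R_i-\E\,r_{i,t})\le2BL+3BL\sum_{t<T}\E\,\ell_{i,t}.
\]
Sum over $H$ and divide by $T$. By \eqref{eq:denials} and $h/T\le\Gamma$,
\[
\mathrm{Loss}_T(H)\le2BL\Gamma+\frac{192K(BL)^3}{d_{\min}}(\Phi+\Gamma)\le C(\Phi+\Gamma).
\]
This proves both \eqref{eq:general} and \eqref{eq:main}. \hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}
Let $n=\min\{h,\lfloor(28\delta)^{-2}\rfloor\}\ge1$, with $n=h$ if $\delta=0$. Make $h-n$ users into singleton groups. The remaining $N'=N-h+n$ users number at least $N/2$. Split them as evenly as possible into $n$ nonempty groups. There are now $h$ groups, and each has at most $2N/n$ members.

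Consider the following experiment. Each group receives one independent sequence of arrivals. Every member of the group runs its prescribed program as if this sequence were its own.

Let $H$ contain one member of each group. The users of $H$ have independent arrivals with the correct law. An adversary can produce the behavior of all other users, because it sees the current arrivals of $H$. So the same experiment is a valid execution with honest set $H$, for each such $H$.

In one slot of the experiment, the number of tasks is $N/2+Z$. Here $Z$ is a sum of independent symmetric signs, each multiplied by half the size of a group. By the Cauchy--Schwarz inequality, $\E Z^2\ge N'^2/(4n)\ge N^2/(16n)$. Also $\E Z^4\le3(\E Z^2)^2$. By symmetry and H\"older's inequality,
\[
\E Z^+=\frac12\E|Z|\ge\frac12\,\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac N{8\sqrt{3n}}\ge\frac N{14\sqrt n}.
\]
At most $M=N/2+\delta N$ tasks are offloaded, and $\delta\sqrt n\le1/28$. The expected number of tasks lost in each slot is therefore at least
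\[
\E(Z-\delta N)^+\ge\E Z^+-\delta N\ge\frac N{28\sqrt n}.
\]

Choose $H$ by picking one member of each group uniformly, independently of the experiment. Every user is picked with probability at least $n/(2N)$. So for every $T$, the average of $\mathrm{Loss}_T(H)$ over the choices of $H$ is at least $\sqrt n/56$. There are finitely many choices, and hence one of them attains this bound for infinitely many $T$. Finally, $\lfloor y\rfloor\ge y/2$ for $y\ge1$, so $\sqrt n\ge\frac1{40}\min\{\sqrt h,1/\delta\}$. \hfill$\square$

\section{Proof of Theorem~\ref{th:exact}}
\label{app:exact}

\emph{Existence of the limit.} Take a $\nu$-rule for $T+T'$ slots. Given the states in slot $T$, the earlier history is independent of the later states, so it can be simulated. The last $T'$ allocations thus have the law of a randomized $\nu$-rule for the shifted chains. Replacing the earlier allocations by zero changes at most $m$ of the last $T'$ rewards of each user. Hence
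\[
V_{T+T'}(H,\nu)\le V_T(H,\nu)+V_{T'}(H,\nu)+m|H| .
\]
The sequence $V_T(H,\nu)+m|H|$ is therefore subadditive. By Fekete's lemma, the limit $V(H,\nu)$ exists and
\begin{equation}
V_T(H,\nu)\ge T\,V(H,\nu)-m|H|\ge T\,V(H)-m|H| .
\label{eq:fekete}
\end{equation}
Constraint \eqref{eq:clone} is unchanged when $\nu$ is scaled, so this also holds for positive rational $\nu$.

\emph{Part 1: the protocol.} Fix $\gamma\le1/2$ with $1/\gamma$ a positive integer. Choose $n\ge m$ so large that, from any starting state, each user's chain is within $\gamma/N$ of its stationary law after $n$ or more steps. Divide time into epochs. Each epoch has $n$ slots in which nothing is allocated, followed by $T_0$ working slots. Honest users report their states. Missing or invalid reports are replaced by a default state.

For every nonempty set $S$ of users and every positive rational $\nu$, fix a $\nu$-rule whose expected reward is at least $V_{T_0}(S,\nu)-1$. The BS keeps a positive rational weight $W(S)$ for each such set, initially $1$. At the start of an epoch it computes
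\[
w_i=\sum_{S\ni i}W(S),\qquad\nu_i=1/w_i .
\]
During the working slots it runs the rule of every $S$ on the reports of the users in $S$, with these multiplicities and fresh coins. Let $y^S_{i,t}$ be the outputs. The BS allocates
\[
x_{i,t}=\frac1{w_i}\sum_{S\ni i}W(S)\,y^S_{i,t}\in[0,1]^K .
\]
This is feasible for all reports, because \eqref{eq:clone} gives
\[
\sum_ix_{i,t}=\sum_SW(S)\sum_{i\in S}\frac{y^S_{i,t}}{w_i}\le\sum_SW(S)\sum_{i\in S}\frac{a_i}{w_i}=\sum_ia_i .
\]

Let $U_i$ be the total reward of user $i$ in the working slots, computed from its reports and the allocations $x$. Let $U_i^S$ be the same quantity with $y^S$ in place of $x$. In both cases the allocations in the preceding $m$ slots are zero. By concavity, $w_iU_i\ge\sum_{S\ni i}W(S)U_i^S$. Summing over $i$ shows that the numbers
\[
e(S)=\frac1{NT_0}\sum_{i\in S}(U_i^S-U_i)\in[-1,1]
\]
satisfy $\sum_SW(S)e(S)\le0$. Let $\hat e(S)\in[-1,1]$ be $e(S)$ rounded down to a multiple of $\gamma$. At the end of the epoch the BS multiplies $W(S)$ by $1+\gamma\hat e(S)$.

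\emph{Part 1: the guarantee.} The weights stay positive and rational, and their sum never increases. Hence $W(H)\le2^N$ at all times. Let $e_j(H)$ be the value of $e(H)$ in epoch $j$. Using $\ln(1+y)\ge y-y^2$ and $e\le\hat e+\gamma$, we obtain for all $J$ and all reports
\begin{equation}
\sum_{j=1}^Je_j(H)\le\frac N\gamma+2\gamma J .
\label{eq:experts}
\end{equation}

Now let $H$ be honest, so that $U_i$ is the true reward of each $i\in H$. Condition on the history before an epoch. This fixes $\nu$. The joint law of the states of $H$ in the working slots is then within $\gamma$ of its stationary version in total variation. The rule of $H$ uses only these states and its own coins. By \eqref{eq:fekete},
\[
\E\sum_{i\in H}U_i^H\ge T_0V(H)-mN-1-\gamma NT_0
\]
in every epoch. Rewards in the remaining slots are nonnegative. Together with \eqref{eq:experts}, this gives
\[
\liminf_{T\to\infty}\bar R_T(H)\ge\frac{T_0V(H)-mN-1-3\gamma NT_0}{n+T_0}.
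\]
Take $\gamma\le\epsilon/(6N)$, then $n$ as above, and then $T_0$ large. Since $0\le V(H)\le N$, the right side is at least $V(H)-\epsilon$ for all $H$ at once.

\emph{Part 2.} Choose integers $\nu$ with $V(H,\nu)\le V(H)+\epsilon$. Form the population with $\nu_i$ copies of user $i$, each with the model and shares of $i$. Given a protocol, consider the experiment in which all copies of $i$ run their prescribed programs on one common realization of $\xi_i$. These realizations are independent for different $i$. As in Appendix~\ref{app:lower}, the experiment is a valid execution for every honest set $H'$ that contains one copy of each user.

Let $y_{i,t}$ be the average allocation of the copies of $i$. The capacity constraint is exactly \eqref{eq:clone}, so $y$ is a randomized $\nu$-rule. By concavity, the average reward of the copies of $i$ is at most the reward that $y_i$ would earn. The average of $\bar R_T(H')$ over the finitely many choices of $H'$ is therefore at most $V_T(H,\nu)/T$. Hence some $H'$ satisfies $\liminf_T\bar R_T(H')\le V(H,\nu)\le V(H)+\epsilon$. \hfill$\square$

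\end{document}
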